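# Finding the Largest Nonnegative Solution to an M-Tensor Equation by Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tensor equations with a strong M-tensor and a right side of arbitrary sign. We first prove that the largest nonnegative solution is a complete Bernstein function along every positive direction in the space of right sides. Up to sign, its Taylor coefficients are therefore the moments of a nonnegative measure. This gives a series for the largest solution and a necessary and sufficient condition for its existence. We then develop a monotone method whose tensor-sized linear systems all have the same M-matrix. After $2k$ such systems, the iterate lies between the largest solution of the given equation and that of an equation perturbed by $\sin^2(\pi/(4k+2))$ times the initial residual. This holds for every tensor, order and dimension, even if the Jacobian is singular at the solution. If there is no nonnegative solution, the method detects this within an explicit number of steps. Updating the matrix gives a geometric bound with an absolute constant. Finally, we show that every finite measure on $[0,1]$ occurs in the limit, and that the constant $\sin^2(\pi/(4k+2))$ is sharp for the method.

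**Keywords** M-tensor equation, largest nonnegative solution, complete Bernstein function, monotone convergence.

## 1. Introduction

The subject of this paper is the equation

$$F(x)=\mathcal Mx^{m-1}-b=0. \tag{1.1}$$

Here $b\in\mathbb R^n$, $\mathcal M=(m_{i_1\ldots i_m})$ is a real tensor of order $m\ge3$ and dimension $n$, and

$$(\mathcal Mx^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n m_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}.$$

We assume that $\mathcal M$ is a strong M-tensor, that is, $\mathcal M=\beta\mathcal I-\mathcal B$, where $\mathcal I$ is the identity tensor, $\mathcal B\ge0$, and $\beta$ exceeds the spectral radius of $\mathcal B$. After scaling we take $\beta=1$. No symmetry or irreducibility is assumed. Inequalities and scalar operations on vectors are componentwise, and $x^{[p]}$ is the componentwise power.

Let

$$\mathcal S(b)=\{x\ge0\mid \mathcal Mx^{m-1}\le b\},\qquad \mathcal C=\{b\in\mathbb R^n\mid \mathcal S(b)\ne\emptyset\}.$$

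We use two known facts.

- **(F1)** A tensor with nonpositive off-diagonal entries is a strong M-tensor if and only if $\mathcal Mu^{m-1}>0$ for some $u>0$ [3]. For matrices, this is the classical characterization of nonsingular M-matrices, which have nonnegative inverses.
- **(F2)** If $b\in\mathcal C$, then $\mathcal S(b)$ has a largest element $X(b)$, and $X(b)$ solves (1.1) [12, Theorem 2.4].

Thus (1.1) has a nonnegative solution exactly when $b\in\mathcal C$, and $X(b)$ is the largest one. Two examples show what makes it hard to compute.

**Example 1.1.** For $x=(\xi_1,\xi_2)^T$, take

$$\xi_1^2-2\xi_1\xi_2=b_1,\qquad \xi_2^2=b_2 .$$

Here $\mathcal C=\{b\mid b_2\ge0,\ b_1+b_2\ge0\}$, and the largest solution has $\xi_1=\sqrt{b_2}+\sqrt{b_1+b_2}$. For $b=(-1,1)^T$, the set $\mathcal S(b)$ is the single point $(1,1)^T$, where the Jacobian is singular. A method that must start in $\mathcal S(b)$ is of no help.

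On the other hand, the right side $(5-6z,\,4-3z)^T$ gives

$$\xi_1=\sqrt{4-3z}+3\sqrt{1-z}=5-\tfrac94z-\tfrac{33}{64}z^2-\cdots .$$

Every coefficient after the first is negative, and at $z=1$ the series decreases to the required value.

**Example 1.2.** The system

$$\xi_1^2=1,\qquad \xi_2^2=t,\qquad \xi_{j+1}^2-\xi_1\xi_j=0\quad(2\le j<n)$$

has $\xi_n=t^{2^{1-n}}$ for $t\ge0$. Hence $X$ has no modulus of continuity that is uniform in $n$. For this reason, our uniform error bounds are expressed by a perturbation of $b$.

Ding and Wei [4] proved that (1.1) has a unique positive solution if $b>0$. Splitting, homotopy and Newton methods for that case are given in [4, 9, 10, 14], and the case $b\ge0$ is treated in [2, 13].

Li, Guan and Wang [12] posed the problem of finding $X(b)$ for arbitrary $b$. They proposed a monotone method with a fixed M-matrix. It starts in $\mathcal S(b)$, and its limit need not be $X(b)$. Guo [8] showed that splitting iterations started from above do converge to $X(b)$, and that they stay nonnegative exactly when $b\in\mathcal C$. He obtained linear convergence under additional hypotheses. That rate is asymptotic and depends on the tensor.

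We show that the sign pattern in Example 1.1 comes from a structure shared by all M-tensor equations. Call $x_0>0$ *admissible* if $F'(x_0)$ is a nonsingular M-matrix and

$$v:=F(x_0)>0 .$$

Since $F'(x)x=(m-1)\mathcal Mx^{m-1}$, every sufficiently large multiple of the vector $u$ in (F1) is admissible, whether or not $b\in\mathcal C$. Write $[z^k]$ for the coefficient of $z^k$, and define $c_k\in\mathbb R^n$ by

$$F'(x_0)c_1=v,\qquad F'(x_0)c_k=[z^k]\,\mathcal M\Big(x_0-\sum_{j<k}c_jz^j\Big)^{m-1}\quad(k\ge2). \tag{1.2}$$

The right sides in (1.2) contain terms of both signs. Our main result is that nevertheless

$$c_k=\int s^{k-1}\,d\mu(s)$$

for a vector $\mu$ of nonnegative measures on $[0,\infty)$. Moreover, $b\in\mathcal C$ if and only if $\sum c_k\le x_0$, and then $X(b)=x_0-\sum c_k$.

The measure $\mu$ plays the part that the spectral measure plays for a symmetric linear system. It leads to a monotone method with the single matrix $F'(x_0)$ that satisfies

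$$X(b)\le x_k\le X\Big(b+\sin^2\frac{\pi}{4k+2}\;v\Big)$$

for every $b\in\mathcal C$. To our knowledge, neither the moment representation nor a tensor-independent rate for arbitrary $b$ has appeared before.

Several of the tools are borrowed. The use of a holomorphic fixed point theorem to obtain solutions in a half-plane, and then integral representations, comes from work on quadratic equations in random matrix theory [1, 11]. Expanding a solution in a parameter and summing by Padé approximation is the idea of the holomorphic embedding method for power flow [16]. The link between moments, Gauss quadrature and conjugate gradients is classical [7].

Section 2 proves the representation and the existence criterion. Section 3 develops the method with a fixed matrix. Section 4 improves the rate by updating the matrix. Section 5 gives extremal examples, and Section 6 concludes.

## 2. The Existence and Representation of the Largest Nonnegative Solution

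Put $d=m-1$ and $y=x^{[d]}$. Using principal roots, define

$$G(y)=\mathcal B\big(y^{[1/d]}\big)^{m-1},\qquad \Phi(y)=y-G(y),\qquad J(y)=\Phi'(y).$$

Equation (1.1) becomes $\Phi(y)=b$. We write $Y(b)=X(b)^{[d]}$. By (F2), $X$ and $Y$ are nondecreasing on $\mathcal C$.

Each component of $G$ is a nonnegative combination of geometric means. So on $\mathbb R^n_+$ the map $G$ is continuous, nondecreasing, concave and homogeneous of degree one. For $y>0$, the off-diagonal entries of $J(y)$ are nonpositive, and

$$J(y)(y-w)\ge\Phi(y)-\Phi(w)\qquad\text{for all }w\ge0. \tag{2.1}$$

Geometric means also preserve the open upper half-plane $\mathbb H$. This gives a complex form of the theorem of Ding and Wei.

**Theorem 2.1.** *For every $b\in\mathbb H^n$, equation (1.1) has exactly one solution whose components lie in the sector $0<\arg\xi<\pi/d$. This solution is holomorphic in $b$.*

*Proof.* The solutions in question correspond to the fixed points in $\mathbb H^n$ of $T_b(y)=G(y)+b$. The argument of a geometric mean is the mean of the arguments. Hence, for $y\in\mathbb H^n$,

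$$\operatorname{Im}G(y)\ge0,\qquad |G(y)|\le G(|y|).$$

By (F1) and homogeneity, there is $u>0$ with $\Phi(u)>|b|$. Then $T_b$ maps the bounded convex domain $D=\{y\in\mathbb H^n\mid |y|<u\}$ into its compact subset

$$\{y\mid \operatorname{Im}y\ge\operatorname{Im}b,\ \ |y|\le G(u)+|b|\}.$$

The Earle–Hamilton theorem [5] states that a holomorphic map of a bounded domain in $\mathbb C^n$ into a compact subset of that domain has a unique fixed point, to which all its orbits converge. Since $u$ may be replaced by any larger multiple, the fixed point is unique in $\mathbb H^n$.

The same $D$ serves for all right sides near $b$. The iterates of a fixed starting point are uniformly bounded holomorphic functions of the right side. Their limit is holomorphic by Montel's theorem. ∎

We denote this solution by $X(b)$ too, and put $X(\bar b)=\overline{X(b)}$ and $Y=X^{[d]}$. To connect it with the real solution, we introduce the open set

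$$\mathcal U=\{y>0\mid J(y)\text{ is a nonsingular M-matrix}\}.$$

**Lemma 2.2.**

1. *If $y\in\mathcal U$, $w\ge0$ and $\Phi(w)\le\Phi(y)$, then $w\le y$. In particular, $y=Y(\Phi(y))$.*
2. *If $y\ge w\ge0$ and $\Phi(y)>\Phi(w)$, then $y\in\mathcal U$.*
3. *Let $b\in\mathbb R^n$ and $v>0$. Then $\{t\mid b+tv\in\mathcal C\}=[t_*,\infty)$ for some real $t_*$. The vector $Y(b+tv)$ is right continuous at $t_*$ and belongs to $\mathcal U$ for $t>t_*$.*

*Proof.* Statement 1 follows from (2.1) and $J(y)^{-1}\ge0$.

In statement 2, monotonicity of $G$ gives $y-w\ge\Phi(y)-\Phi(w)>0$. Thus $y>0$, and $J(y)(y-w)>0$ by (2.1). Now apply (F1).

The set in statement 3 is closed upwards, and it contains every $t$ with $b+tv\ge0$. To bound it below, take $u>0$ with $\Phi(u)>0$. By statement 2, $\delta u\in\mathcal U$ for all $\delta>0$. If $w\ge0$ and $\Phi(w)<0$, statement 1 gives $w\le\delta u$ for all $\delta>0$. Then $w=0$, a contradiction. So $\mathcal C$ contains no negative vector, and the set has a finite infimum $t_*$.

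As $t\downarrow t_*$, the vector $Y(b+tv)$ decreases to some $\bar y\ge0$ with $\Phi(\bar y)=b+t_*v$. Therefore $b+t_*v\in\mathcal C$ and $\bar y\le Y(b+t_*v)$. Monotonicity of $Y$ gives the reverse inequality. The last assertion is statement 2 with $w=\bar y$. ∎

We recall the following result [15, Theorem 6.2]. Let $g\ge0$ be continuous on $[0,\infty)$. Suppose that $g$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}g\ge0$ on $\mathbb H$. Then

$$g(\tau)=a_0+a_1\tau+\int_{(0,\infty)}\frac{\tau}{\tau+\lambda}\,d\omega(\lambda), \tag{2.2}$$

where $a_0,a_1\ge0$ and $\omega$ is a nonnegative measure with $\int(1+\lambda)^{-1}d\omega<\infty$. Such a $g$ is called a *complete Bernstein function*.

**Theorem 2.3.** *Let $b\in\mathbb R^n$ and $v>0$. Every component of $X(b+(t_*+\tau)v)$ and of $Y(b+(t_*+\tau)v)$ is a complete Bernstein function of $\tau$.*

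*Proof.* By Theorem 2.1, these functions are holomorphic off the real axis and map $\mathbb H$ into $\mathbb H$. They are nonnegative on $[0,\infty)$ and right continuous at $0$. It remains to prove holomorphy near each $t_0=t_*+\tau$ with $\tau>0$.

Let $y=Y(b+t_0v)\in\mathcal U$. The implicit function theorem gives a holomorphic $\tilde y(t)$ in a disc about $t_0$, real for real $t$, with

$$\tilde y(t_0)=y,\qquad \Phi(\tilde y(t))=b+tv,\qquad \tilde y'(t_0)=J(y)^{-1}v>0 .$$

Shrink the disc so that $\operatorname{Re}\tilde y>0$ and $\operatorname{Re}\tilde y'>0$ in it, and $\tilde y(t)\in\mathcal U$ for real $t$. For real $t$, Lemma 2.2(1) gives $\tilde y(t)=Y(b+tv)$.

For $\operatorname{Im}t>0$, integration along a vertical segment gives $\operatorname{Im}\tilde y(t)>0$. So $\tilde y(t)=Y(b+tv)$ by the uniqueness in Theorem 2.1. Conjugation covers the lower half of the disc, and principal roots give the claim for $X$. ∎

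From now on, $x_0$ is admissible, $y_0=x_0^{[d]}$ and $v=F(x_0)$. Since $F'(x_0)=J(y_0)\operatorname{diag}(d\,x_0^{[d-1]})$, we have $y_0\in\mathcal U$, and hence $x_0=X(b+v)$. The implicit function theorem gives positive solutions for the right sides $b+tv$ with $t$ near $1$, so $t_*<1$. Put

$$r=\frac1{1-t_*},\qquad x(z)=X\big(b+(1-z)v\big).$$

**Theorem 2.4.** *Let $b\in\mathbb R^n$ be arbitrary, and define $c_k$ by (1.2).*

1. *There is a vector $\mu$ of finite nonnegative measures on $[0,r)$ such that, for all nonreal $z$ and all real $z\le1/r$,*

$$x(z)=x_0-\int\frac{z}{1-zs}\,d\mu(s). \tag{2.3}$$

*Moreover, $c_k=\int s^{k-1}d\mu(s)\ge0$ for all $k\ge1$.*

2. *Equation (1.1) has a nonnegative solution if and only if $\sum_{k\ge1}c_k\le x_0$. In that case $r\le1$ and*

$$X(b)=x_0-\sum_{k\ge1}c_k=x_0-\int\frac{d\mu(s)}{1-s}. \tag{2.4}$$

*Proof.* Write a component $g$ of $X(b+(t_*+\tau)v)$ in the form (2.2). With $\tau_1=1/r$, the corresponding component of $x_0-x(z)$ is $g(\tau_1)-g(\tau_1-z)$. For $s=1/(\tau_1+\lambda)\in(0,r)$, we have

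$$\frac{\tau_1}{\tau_1+\lambda}-\frac{\tau_1-z}{\tau_1-z+\lambda}=\lambda s^2\,\frac{z}{1-zs}.$$

Take the image of the finite measure $\lambda(\tau_1+\lambda)^{-2}d\omega(\lambda)$ under $\lambda\mapsto s$, and add an atom of mass $a_1$ at $s=0$. This gives (2.3).

Comparing coefficients in

$$F(x(z))=(1-z)v \tag{2.5}$$

shows that $x(z)=x_0-\sum c_kz^k$ near $0$. Expanding (2.3) identifies the $c_k$ with the moments of $\mu$.

If $b\in\mathcal C$, then $t_*\le0$ and $r\le1$. Setting $z=1$ in (2.3) and using monotone convergence gives (2.4). In particular, $\sum c_k\le x_0$.

Conversely, suppose that $\sum c_k\le x_0$. Then $x_0-\sum c_kz^k$ converges absolutely for $|z|\le1$, so it satisfies the polynomial identity (2.5) there. Its value at $z=1$ is a nonnegative solution of (1.1). ∎

## 3. A Monotone Method with a Fixed Coefficient Matrix

The partial sums of (2.4) decrease to $X(b)$, but the moments contain more information. For each index $i$, form the vector $h_i\in\mathbb R^k$ and the $k\times k$ Hankel matrix $H_i$ with entries

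$$(h_i)_j=(c_j)_i,\qquad (H_i)_{jl}=(c_{j+l-1}-c_{j+l})_i .$$

Define

$$(\gamma_k)_i=\sup_{a\in\mathbb R^k}\big(2h_i^Ta-a^TH_ia\big). \tag{3.1}$$

If $H_i$ is positive semidefinite and $H_ia=h_i$ has a solution $a$, the supremum equals $h_i^Ta$. Otherwise it is $+\infty$.

**Algorithm 3.1 (Moment Method).**

- **Initial.** Choose an admissible $x_0$, factorize $F'(x_0)$, and set $k=1$.
- **Step 1.** Compute $c_{2k-1}$ and $c_{2k}$ from (1.2).
- **Step 2.** Compute $\gamma_k$ from (3.1). If $\gamma_k\not\le x_0$, stop and report that there is no nonnegative solution.
- **Step 3.** Set $x_k=x_0-\gamma_k$, increase $k$ by one, and return to Step 1.

**Remark.** If partial products are stored, the right side for $c_k$ costs $O(mk)$ operations per nonzero entry of $\mathcal M$. The linear system then costs $O(n^2)$ operations. Step 2 consists of $n$ independent problems of size $k$.

Let $\mathcal Q_k$ be the set of real polynomials $q$ of degree at most $k$ with $q(1)=1$. Write $q=1-(1-s)p$ with $p(s)=\sum_{j=1}^ka_js^{j-1}$, and put

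$$P_q(s)=\frac{1-q(s)^2}{1-s}=2p(s)-(1-s)p(s)^2 .$$

Theorem 2.4 shows that, componentwise,

$$\gamma_k=\sup_{q\in\mathcal Q_k}\int P_q\,d\mu . \tag{3.2}$$

This is the variational form of Gauss quadrature for the integral in (2.4).

One polynomial will be used repeatedly. Put

$$\theta_k=\frac{\pi}{4k+2},\qquad t_k=\sin^2\theta_k,\qquad z_k=1-t_k .$$

Parametrize $s\in[0,1]$ by $1-z_ks=\sin^2\theta$ with $\theta\in[\theta_k,\pi/2]$, and define

$$q_k(s)=\sin\theta_k\,\frac{\sin((2k+1)\theta)}{\sin\theta}.$$

The right side is a polynomial of degree $k$ in $\sin^2\theta$ and equals $1$ at $\theta=\theta_k$. So $q_k\in\mathcal Q_k$. Writing $P_k=P_{q_k}$, we obtain

$$P_k(s)-\frac{z_k}{1-z_ks}=\frac{t_k\cos^2((2k+1)\theta)}{(1-s)(1-z_ks)}\ge0,\qquad 0\le s<1 . \tag{3.3}$$

The numerator has a double zero at $s=1$. Hence the left side vanishes there, and $P_k(1)=z_k/t_k$.

**Theorem 3.2.** *Suppose that (1.1) has a nonnegative solution. Then Algorithm 3.1 never stops in Step 2, and $x_k$ decreases to $X(b)$ with*

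$$X(b)\le x_k\le X(b+t_kv),\qquad t_k=\sin^2\frac{\pi}{4k+2}. \tag{3.4}$$

*If $b-\sigma v\in\mathcal C$ for some $\sigma>0$, then also*

$$0\le x_k-X(b)\le4\big(\sqrt{1+\sigma}+\sqrt\sigma\big)^{-4k}\big(x_0-X(b)\big). \tag{3.5}$$

*Proof.* The measures are carried by $[0,1)$. By (2.4) and (3.2),

$$x_0-\gamma_k-X(b)=\inf_{q\in\mathcal Q_k}\int\frac{q(s)^2}{1-s}\,d\mu(s)\ge0 . \tag{3.6}$$

Thus the algorithm does not stop, and $x_k\ge X(b)$. The sets $\mathcal Q_k$ increase with $k$ and contain $q=1$, so $x_0\ge x_1\ge\cdots$.

By (3.2), (3.3) and (2.3),

$$\gamma_k\ge\int\frac{z_k}{1-z_ks}\,d\mu(s)=x_0-X(b+t_kv).$$

This proves (3.4). Convergence follows from the continuity of $X(b+tv)$ on $[0,\infty)$.

If $b-\sigma v\in\mathcal C$, then $r\le1/(1+\sigma)$. Let $T_k$ be the Chebyshev polynomial, and use

$$q(s)=\frac{T_k(2(1+\sigma)s-1)}{T_k(1+2\sigma)}$$

in (3.6). The numerator has modulus at most $1$ on $[0,r]$, and the denominator is at least $\frac12(\sqrt{1+\sigma}+\sqrt\sigma)^{2k}$. Together with (2.4), this gives (3.5). ∎

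Bound (3.5) applies at every interior point of $\mathcal C$. For $b>0$, one may take $\sigma=\min_i b_i/v_i$, which involves only the right side and the initial residual.

We turn to equations without a nonnegative solution. Fix $\kappa\ge1$ such that

$$x_0^{[d]}+\mathcal Bx_0^{m-1}\le\kappa v . \tag{3.7}$$

**Theorem 3.3.** *If (1.1) has no nonnegative solution, then Algorithm 3.1 stops. More precisely, let $0<\varepsilon\le1/4$ and $b+4\varepsilon v\notin\mathcal C$. Then it stops no later than iteration*

$$k=\Big\lceil\frac{\pi N}{2\sqrt\varepsilon}\Big\rceil,\qquad\text{where }N=\Big\lceil\log_4\frac{3^m\kappa}{\varepsilon}\Big\rceil .$$

*Proof.* If $b\notin\mathcal C$, then $t_*>0$, so such an $\varepsilon$ exists. Suppose that the algorithm passes Step 2 at iteration $k$. Then $\int P_k\,d\mu\le x_0$. We first show that $\mu$ has little mass beyond $1+\varepsilon$. We then remove that mass to obtain a point of $\mathcal S(b+4\varepsilon v)$.

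We have $k\ge N$ and $t_k\le\varepsilon$. The zeros $s_1,\ldots,s_k\in(0,1)$ of $q_k$ correspond to $\theta=j\pi/(2k+1)$. For $j\le N$,

$$1-s_j\le1-z_ks_j\le\Big(\frac{j\pi}{2k}\Big)^2\le\varepsilon .$$

Hence $q_k(1+\varepsilon)=\prod_j\big(1+\varepsilon/(1-s_j)\big)\ge2^N$. Also $q_k^2$ is convex on $[1,\infty)$, so $P_k$ is nondecreasing there. It follows that

$$P_k(s)\ge\frac1\eta\quad(s\ge1+\varepsilon),\qquad\text{where }\eta=\frac{\varepsilon}{4^N-1}.$$

Put $R=1-2\varepsilon\le z_k$. We claim that $P_k(s)\ge R/(1-Rs)>0$ on $[0,1+\varepsilon]$. On $[0,1]$ this follows from (3.3). On $[1,1+\varepsilon]$ it follows from $P_k(s)\ge z_k/t_k\ge R/\varepsilon$ and $1-Rs\ge\varepsilon$. Consequently,

$$\int_{[0,1+\varepsilon]}\frac{R}{1-Rs}\,d\mu(s)\le x_0,\qquad \mu\big((1+\varepsilon,\infty)\big)\le\eta x_0 . \tag{3.8}$$

Define

$$w(z)=x_0-\int_{[0,1+\varepsilon]}\frac{z}{1-zs}\,d\mu(s),\qquad E(z)=F(w(z))-(1-z)v .$$

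These functions are holomorphic near the disc $|z|\le R$, and $|w(z)-x_0|\le x_0$ on that disc.

Let $z$ be a nonreal point of the disc, and put $\delta=\eta/|\operatorname{Im}z|$. For real $s$,

$$\Big|\frac{z}{1-zs}\Big|\le\frac1{|\operatorname{Im}(1/z)|}\le\frac1{|\operatorname{Im}z|}.$$

So (2.3) and (3.8) give $|w(z)-x(z)|\le\delta x_0$. If $\delta\le1$, we expand $E=F(w)-F(x(z))$ and use $|w|\le2x_0$ and (3.7) to get

$$|E(z)|\le\big((2+\delta)^d-2^d\big)\kappa v\le3^d\kappa\delta v .$$

If $\delta>1$, the final bound still holds, because

$$|E(z)|=|F(w)-F(x_0)+zv|\le(2^d-1)\kappa v+v .$$

On the circle $|z|=R$ we have $|R^2-z^2|=2R|\operatorname{Im}z|$. The maximum principle therefore gives

$$|(R^2-z^2)E(z)|\le2R\,3^d\kappa\eta v\qquad(|z|\le R).$$

At $z=1-3\varepsilon$ we have $R^2-z^2\ge R\varepsilon$, so

$$|E(z)|\le\frac{2\cdot3^d\kappa}{4^N-1}\,v\le\varepsilon v .$$

At this point $w(z)\ge0$ and $F(w(z))\le4\varepsilon v$. This contradicts $b+4\varepsilon v\notin\mathcal C$. ∎

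## 4. Improvement

We now allow the coefficient matrix to change. Starting from $y_0=x_0^{[d]}$, let

$$y_{k+1}=y_k-\alpha J(y_k)^{-1}\big(\Phi(y_k)-b\big),\qquad 0<\alpha\le1. \tag{4.1}$$

This is the damped Newton method in the variable $y$. Li, Xu and Guan [13] studied it, with a line search, for $b\ge0$. For the related class of positive polynomial systems, Newton's method is known to converge linearly after a threshold that depends on the system [6].

Theorem 2.3 yields a bound for (4.1) that holds from the first step, for every $b\in\mathcal C$, with an absolute constant. We need one more property of geometric means. Write $a_+=\max\{a,0\}$.

**Lemma 4.1.** *Let $y,w,p$ be positive vectors, and let $\varphi=(y-w)_+^2/p$. For every scalar $\xi\ge0$,*

$$2\xi\big(G(y)-G(w)\big)-\xi^2G'(w)p\le G'(y)\varphi .$$

*Proof.* The inequality is linear in $G$, so it suffices to treat $g(y)=(y_{i_1}\cdots y_{i_d})^{1/d}$. Let $\langle\cdot\rangle$ denote the average over the indices $i_1,\ldots,i_d$. Put $\theta=\frac12\log(y/w)$ and $\lambda=p/w$. Then

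$$g'(w)p=g(w)\langle\lambda\rangle,\qquad g'(y)\varphi=4g(y)\Big\langle\frac{(\sinh\theta)_+^2}{\lambda}\Big\rangle .$$

The maximum of the left side of the inequality over $\xi\ge0$ is

$$\frac{(g(y)-g(w))_+^2}{g(w)\langle\lambda\rangle}=4g(y)\frac{(\sinh\langle\theta\rangle)_+^2}{\langle\lambda\rangle}.$$

The function $(\sinh\theta)_+$ is convex. The inequalities of Jensen and Cauchy–Schwarz give

$$(\sinh\langle\theta\rangle)_+^2\le\langle(\sinh\theta)_+\rangle^2\le\langle\lambda\rangle\Big\langle\frac{(\sinh\theta)_+^2}{\lambda}\Big\rangle ,$$

as required. ∎

**Theorem 4.2.** *Let $b\in\mathcal C$ and $0<\alpha<1$. The iterates (4.1) lie in $\mathcal U$, satisfy $\Phi(y_k)\ge b$, and decrease to $Y(b)$ with*

$$Y(b)\le y_k\le Y\big(b+(1-\alpha/8)^kv\big). \tag{4.2}$$

*The same holds for $\alpha=1$ if $t_*<0$.*

*Proof.* Put $f(t)=Y(b+tv)$. For $t>0$, we have $f'(t)=J(f(t))^{-1}v>0$. By Theorem 2.3, each component of $f'(t)$ has the form

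$$a_1+\int\frac{\lambda}{(t-t_*+\lambda)^2}\,d\omega(\lambda).$$

Since $t_*\le0$, it follows that $f$ is concave and $t^2f'(t)$ is nondecreasing on $(0,\infty)$.

We argue by induction, starting from $y_0=f(1)$. Suppose that $y\in\mathcal U$, that $e=\Phi(y)-b\ge0$, and that $y\le f(\tau)$ with $\tau>0$. If $\alpha<1$, suppose also that $e>0$. Put $h=J(y)^{-1}e\ge0$ and $y^+=y-\alpha h$.

Inequality (2.1) with $w=f(0)$ gives $h\le y-f(0)$. Hence $f(0)\le y^+\le y$. With $w=y^+$, it gives $\Phi(y^+)-b\ge(1-\alpha)e$. Lemma 2.2(2) now shows that $y^+\in\mathcal U$. Here we compare $y^+$ with $f(0)$ if $\alpha<1$, and with $f(t_*)$ if $\alpha=1$.

For the upper bound, put

$$w=f(\tau/2),\qquad p=f'(\tau/2),\qquad \Delta=f(\tau)-w .$$

For $t\ge\tau/2$, we have $(\tau/(2t))^2p\le f'(t)\le p$. Integration over $[\tau/2,\tau]$ yields

$$\tau p/4\le\Delta\le\tau p/2 . \tag{4.3}$$

Let $\varphi=(y-w)_+^2/p$ and $\xi_i=(y_i-w_i)_+/p_i$. Then

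$$0\le\xi_i\le\tau/2,\qquad \varphi_i=2\xi_i(y_i-w_i)-\xi_i^2p_i .$$

Apply row $i$ of Lemma 4.1 with $\xi=\xi_i$. Since $\Phi(w)\ge b$ and $J(w)p=v$, we get

$$\big(J(y)\varphi\big)_i\le2\xi_i\big(\Phi(y)-\Phi(w)\big)_i-\xi_i^2v_i\le\tau e_i .$$

Multiplying by $J(y)^{-1}\ge0$ gives $\varphi\le\tau h$. Therefore

$$y^+\le w+(y-w)-\frac{\alpha(y-w)_+^2}{\tau p}.$$

The function $a\mapsto a-\alpha a_+^2/(\tau p_i)$ is nondecreasing for $a\le\tau p_i/2$, and $y-w\le\Delta$. Using (4.3) and the concavity of $f$, we conclude that

$$y^+\le w+\Delta-\frac{\alpha\Delta^2}{\tau p}\le w+\Big(1-\frac\alpha4\Big)\Delta\le f\Big(\Big(1-\frac\alpha8\Big)\tau\Big).$$

This closes the induction. Convergence follows from the right continuity of $f$ at $0$. ∎

The next result needs no assumption of solvability, and its conclusion can be checked from the iterates.

**Corollary 4.3.** *Let $b\in\mathbb R^n$ and $0<\varepsilon<1$, and let $\kappa$ satisfy (3.7). Apply at most*

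$$K=\lceil8\ln(\kappa/\varepsilon^2)\rceil$$

*steps of (4.1), with $\alpha=1$ and with $b+\varepsilon v$ in place of $b$. If an iterate leaves $\mathcal U$, or if*

$$b+\varepsilon v\le\Phi(y_K)\le b+2\varepsilon v \tag{4.4}$$

*fails, then (1.1) has no nonnegative solution. Otherwise, $y_K^{[1/d]}$ is exactly the largest nonnegative solution for the right side $\Phi(y_K)$, and it dominates every nonnegative solution of (1.1).*

*Proof.* The last statement is Lemma 2.2(1). For the first, suppose that $b\in\mathcal C$. Theorem 4.2, applied to $b+\varepsilon v$, shows that the iterates stay in $\mathcal U$ and that the left inequality in (4.4) holds. It also gives

$$f(\varepsilon)\le y_K\le f(\varepsilon+\tau),\qquad \tau=(7/8)^K\le\varepsilon^2/\kappa .$$

Since $G$ is nondecreasing, $f$ is concave and $f(0)\ge0$, we have

$$\Phi(y_K)-b-\varepsilon v\le y_K-f(\varepsilon)\le\frac\tau\varepsilon f(\varepsilon)\le\frac\tau\varepsilon y_0\le\varepsilon v .$$

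So (4.4) holds. ∎

By (F1), $y\in\mathcal U$ exactly when $y>0$ and $J(y)p=v$ has a positive solution $p$. The whole procedure therefore uses $O(\log(\kappa/\varepsilon))$ linear systems, with an absolute implied constant.

## 5. Extremal Examples

We now show that, up to approximation, a component of $(c_k)$ can be any moment sequence on $[0,1]$. Thus Theorem 2.4 has a converse in each fixed order.

**Theorem 5.1.** *Let $m\ge3$, and let $\nu$ be a finite nonnegative measure on $[0,1]$. There is a sequence of strong M-tensor equations of order $m$, each with a nonnegative solution and an admissible initial point, such that the last components of their measures $\mu$ converge weakly to $\nu$.*

*Proof.* On $[0,1]$, weak convergence is equivalent to convergence of all moments. By a diagonal argument, we may assume that $\nu$ consists of finitely many masses $w_j>0$ at points $s_j\in(0,1)$. Fix $R>1$ with $Rs_j<1$ for all $j$.

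Put $a=(d-1)/2>0$ and

$$\psi(u)=1-(1-du)^{1/d}=u+au^2+O(u^3).$$

Then $1/\psi(u)=1/u-a+O(u)$ as $u\to0$. For a large integer $L$, let

$$\delta_j=\frac{s_j}{aL},\qquad u_{j,0}=\delta_jz,\qquad u_{j,l+1}=\psi(u_{j,l}).$$

We claim that, uniformly for $0<|z|\le R$ and $0\le l\le L$,

$$\frac{\delta_j}{u_{j,l}}=\frac1z-\frac{s_jl}{L}+O\Big(\frac{l}{L^2}\Big). \tag{5.1}$$

The main term has modulus at least $1/R-s_j>0$. While the error is at most half this number, we have $u_{j,l}=O(1/L)$. The next step then adds $-s_j/L+O(1/L^2)$ to the left side. The accumulated error is $O(1/L)$, so the claim follows by induction for large $L$. In particular, uniformly on $|z|\le R$,

$$g_L(z):=\sum_j\frac{w_j}{\delta_j}u_{j,L}\longrightarrow\int\frac{z}{1-zs}\,d\nu(s).$$

Now take the following system in the unknowns $\xi$, $\xi_{j,l}$ and $\zeta$:

$$\begin{aligned}
\xi^d&=1,\\
\xi_{j,1}^d&=1-d\delta_jz,\\
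\xi_{j,l+1}^d-d\,\xi_{j,l}\,\xi^{d-1}&=1-d\qquad(1\le l<L),\\
\zeta^d-dL^{d-1}\sum_j\frac{w_j}{\delta_j}\xi_{j,L}\,\xi^{d-1}&=L^d-dL^{d-1}\sum_j\frac{w_j}{\delta_j}.
\end{aligned}$$

The negative terms on each left side involve only earlier unknowns. Choosing the unknowns successively large verifies (F1). At every positive point, the Jacobian is a triangular nonsingular M-matrix. Successive principal roots give the solution

$$\xi=1,\qquad \xi_{j,l}=1-u_{j,l},\qquad \zeta=L\big(1-\psi(g_L/L)\big)=L-g_L(z)+O(1/L).$$

For large $L$, all radicands have positive real part on $|z|\le R$.

The right side has the form $\hat b-z\hat v$ with $\hat v\ge0$. Replace $\hat v$ by a nearby vector $v>0$. If $v$ is close enough to $\hat v$, the same roots give a solution that is holomorphic near $|z|\le R$ and positive on $[0,1]$. We may also require that it differs from the previous solution by at most $1/L$ on the disc.

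For $b=\hat b-v$, the equation has a nonnegative solution, and $x_0=(1,\ldots,1,L)^T$ is admissible with residual $v$. By Cauchy's formula, the last component of $c_k$ tends to $\int s^{k-1}d\nu$ as $L\to\infty$, for every $k$. ∎

**Theorem 5.2.** *Let $m\ge3$, $k\ge1$ and $0<t<t_k$. There is a strong M-tensor equation of order $m$ with $b\in\mathcal C$, and an admissible $x_0$, for which Algorithm 3.1 gives $x_k\not\le X(b+tv)$. Hence the constant in (3.4) cannot be reduced.*

*Proof.* In the parametrization used for $q_k$, let $1=s_0>s_1>\cdots>s_k=0$ correspond to $\theta=(2j+1)\theta_k$, $j=0,\ldots,k$. The left side of (3.3) vanishes at these points, and $q_k(s_j)$ has sign $(-1)^j$. Let $\nu$ have the positive masses

$$w_j=\Big(q_k(s_j)\prod_{l\ne j}(s_j-s_l)\Big)^{-1}$$

at the points $s_j$.

For a polynomial $p$ of degree less than $k$, the integral $\int q_kp\,d\nu$ is the $k$th divided difference of $p$, so it is zero. This is the stationarity condition for the concave quadratic problem (3.2), formed with $\nu$. Thus $q_k$ is a maximizer, and the optimal value satisfies

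$$\gamma_k(\nu)=\int\frac{z_k}{1-z_ks}\,d\nu(s)<\int\frac{1-t}{1-(1-t)s}\,d\nu(s). \tag{5.2}$$

The Hankel matrix of $\nu$ in (3.1) is positive definite, because $\nu$ has $k$ atoms in $[0,1)$. So $\gamma_k(\cdot)$ is weakly continuous at $\nu$, as is the last integral in (5.2). By Theorem 5.1, the strict inequality between these two quantities holds for the last component of $\mu$ for some equation with $b\in\mathcal C$. By (2.3), it says that $(x_k)_n>X(b+tv)_n$. ∎

## 6. Conclusion

The largest nonnegative solution of a strong M-tensor equation is a complete Bernstein function along every positive direction of the right side. This gives an existence criterion and a series for the solution. It also gives a monotone method with one coefficient matrix, a sharp bound independent of the tensor, and a bound on the time needed to detect that no solution exists. With matrix updates, logarithmically many linear systems suffice either to solve a nearby equation or to prove that the given one has no nonnegative solution.

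All results assume exact arithmetic and a given admissible point, and we have reported no numerical experiments. Hankel matrices are often ill conditioned, so a stable implementation of Algorithm 3.1 needs further study. We also do not know the best constant in place of $1-\alpha/8$ in Theorem 4.2.
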